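\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}\,}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\tu}{\widetilde U}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Approximation of nonlinear nonnegative systems by moving averages of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
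We study the minimum I-divergence approximation of a nonlinear nonnegative system with fading memory by a nonnegative moving average of order $q$, from $m$ noisy records with time horizon $N$. Simultaneously for all $q\le N$, and without any penalty, the $k$-th coefficient of the best approximation is estimated with error of order $\sqrt{\log N/(m(N+1-k))}$. For growing order the estimates converge to the linear part of the best \emph{affine} approximation, while the offset turns into a long, thin tail of the impulse response. When the offset is positive we find two transitions. Interior solutions give way to boundary solutions at a sharp threshold, an explicit multiple of $\sqrt{mN/\log N}$. At orders proportional to $\sqrt N$ the tail is governed by an integrable differential equation. This yields exact limits for the approximation error and the number of positive coefficients, both of which saturate at size $\sqrt N$.

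\medskip
{\small\textsl{AMS subject classification:} 62B10, 62E20, 93B30, 93E12}
\end{abstract}

\section{Introduction}

This paper concerns the approximation of a nonnegative input/output system, not necessarily linear, by a nonnegative moving average whose order $q$ may grow with the time horizon $N$. The criterion is Csisz\'ar's I-divergence \cite{cs1991}. The problem is due to Finesso and Spreij \cite{fs2015,fs2019}, who established existence and uniqueness of the minimizer and gave a convergent algorithm for it. Their statistical results keep the number of coefficients fixed. For systems that are not convolutions they observed that the solution tends to be interior when $N$ is much larger than $q$, and on the boundary when $q$ is close to $N$. This leaves open how large the order may be taken, what is then being estimated, and where the passage to the boundary occurs.

We answer these questions for systems with fading memory and direct feedthrough, driven by positive i.i.d.\ inputs. Theorem~\ref{thm:uniform} shows that the accuracy of each coefficient does not deteriorate with the order, up to a factor $\sqrt{\log N}$. This holds even for a single record and $q=N$, when there are as many unknowns as observations. Theorem~\ref{thm:limit} identifies the limit. If $c^*+h^*\cdot u$ is the best nonnegative affine approximation of the system, the estimates converge to $h^*$ coordinatewise, and a mass proportional to $c^*$ escapes to large lags. For $c^*>0$, as for a saturating sensor or a linear system with a background level, we analyse this mass precisely. Theorem~\ref{thm:threshold} gives the sharp threshold for interior solutions. Theorem~\ref{thm:scaling} gives the exact approximation error and support size beyond the threshold.

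That sign constraints can replace a penalty is known from Meinshausen \cite{meinshausen} and Slawski and Hein \cite{sh}, the closest work in statistics. Their coefficient bounds concern least squares in a correctly specified sparse model, and the sup-norm bounds of \cite{sh} depend on the support. Under misspecification \cite{sh} bounds the prediction error. That paper also describes the support size for equicorrelated designs, which our problem resembles when $q=o(\sqrt N)$. Here the model is misspecified, the target is not sparse, and the design is a triangular Toeplitz matrix. The triangular shape is what causes the saturation at $\sqrt N$. Exact risks for i.i.d.\ Gaussian designs are in \cite{han}, and sparsity of other unpenalized nonnegative fits is studied in \cite{pv,hsw}. In system identification, growing orders for linear systems are treated in \cite{goldenshluger}, positivity combined with a penalty in \cite{ks}, and mean square linear approximations of nonlinear systems in \cite{el}.

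The paper is organized as follows. Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:max} proves the deterministic estimate on which everything else rests. Section~\ref{sec:stats} contains the results valid for every order, and Section~\ref{sec:boundary} treats the two transitions.

\section{Problem statement and preliminary results}\label{sec:problem}

Fix $0<a<b$ and let $\mathcal D=\{x\in[0,b]^{\mathbb N}:x_0\ge a\}$, with the product topology. A causal time invariant system is a continuous function on $\mathcal D$, the coordinate $x_k$ being the input $k$ steps ago. For such a function $\phi$, let $d_k(\phi)$ be its largest change when only $x_k$ is altered. For $k\ne l$ let $d_{kl}(\phi)$ be its largest absolute mixed second difference in $x_k$ and $x_l$, and put $d_{kk}=d_k$. Define
\[
[\phi]=\sup|\phi|+\sum_k d_k(\phi)+\sum_{k<l}d_{kl}(\phi).
\]
Finiteness of $[\phi]$ is a quantitative form of fading memory \cite{bc}. The product rule for differences gives $[\phi\chi]\le[\phi][\chi]$. Write $h\cdot x=\sum_kh_kx_k$ and, for $R\ge1$,
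\[
\ck_R=\{h\ge0:\ h_0\ge1/R,\ \|h\|_1\le R\}.
\]
The quantity $[1/(h\cdot x)]$ is bounded uniformly over $h\in\ck_R$, since the first and second differences are $O(h_k)$ and $O(h_kh_l)$.

\begin{assumption}\label{ass:model}
For $i=0,\dots,N$ and $j=1,\dots,m$, where $N\ge2$, we observe $U_{ij}$ and
\[
Y_{ij}=f(X_{ij})\,\delta_{ij},\qquad X_{ij}=(U_{ij},\dots,U_{0j},0,0,\dots).
\]
The inputs are i.i.d.\ in $[a,b]$, with mean $\mu$ and variance $\sigma^2>0$. The $\delta_{ij}>0$ are i.i.d., independent of the inputs, with mean one and finite variance. For some $B$ one has $f\ge1/B$ and $[f]\le B$.
\end{assumption}

This assumption is in force throughout. Subject to the lower bound on $f$, it covers convolutions with summable impulse response, their compositions with $C^2$ static nonlinearities, and Volterra polynomials with summable kernels. The letter $C$ denotes constants that do not depend on $N,m,q$.

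Let $u=(u_0,u_1,\dots)$ be a further i.i.d.\ input sequence, $\xi_k=u_k-\mu$, and $u^i=(u_0,\dots,u_i,0,\dots)$. In expectations involving $u$, estimators are held fixed. Replacing $u_k$ or $u_l$ by $\mu$ inside $\phi$, one finds for $k,l\le i$
\begin{equation}\label{eq:diff}
\begin{aligned}
|\ee(\phi(u^{i+1})-\phi(u^i))|&\le d_{i+1}, & |\ee\xi_k\phi(u^i)|&\le b\,d_k,\\
|\ee\xi_k(\phi(u^{i+1})-\phi(u^i))|&\le b\,d_{k,i+1}, & |\mathrm{Cov}(\xi_k\xi_l,\phi(u^i))|&\le b^2d_{kl}.
\end{aligned}
\end{equation}
Let $\ii(y\|x)=y\log(y/x)-y+x$ and $\ch_q=\{h\in\rr_+^{N+1}:h_k=0\text{ for }k>q\}$.

\begin{problem}
For $q\le N$, find the minimizers $\hat h$ and $\bar h$ over $\ch_q$ of, respectively,
\[
F(h)=\frac1m\sum_{i,j}\ii(Y_{ij}\|h\cdot X_{ij}),\qquad
\bar F(h)=\sum_{i=0}^N\ee\ii(f(u^i)\|h\cdot u^i).
\]
\end{problem}

Both criteria are coercive and strictly convex, so the minimizers exist and are unique. The estimator $\hat h$ is that of \cite{fs2019}. Since $\ee F-\bar F$ is constant, $\bar h$ is the best approximation of order $q$ at horizon $N$. Put
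\[
G_k(h)=-\partial_kF(h)=\frac1m\sum_j\sum_{i\ge k}U_{i-k,j}\Big(\frac{Y_{ij}}{h\cdot X_{ij}}-1\Big),\qquad \bar G_k=-\partial_k\bar F .
\]
The Kuhn--Tucker conditions say that $G_k(\hat h)\le0$ for $k\le q$, with equality if $\hat h_k>0$. The same holds for $\bar G_k(\bar h)$.

\begin{proposition}\label{prop:affine}
The function $J(c,h)=\ee\ii(f(u)\|c+h\cdot u)$ has a unique minimizer $(c^*,h^*)$ over $c\ge0$ and summable $h\ge0$.
\end{proposition}

\begin{proof}
The variables $c+h\cdot u$ form the set $\{z+h\cdot\xi:h\ge0,\ \mu\|h\|_1\le z\}$. It is convex and, by Fatou's lemma, closed in $L^2$. On this set $J$ is lower semicontinuous, strictly convex, and coercive because $J\ge\ii(\ee f\|z)$. Hence there is a unique minimizing variable, and it determines $c$ and $h$.
\end{proof}

We write $\lambda=c^*+h^*\cdot u$ and $J^*=J(c^*,h^*)$. The next condition expresses direct feedthrough.

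\begin{cond}\label{cond:feed}
$h^*_0>0$.
\end{cond}

\begin{example}\label{ex:sat}
Let $f(x)=\phi(x_0)$, with $\phi$ strictly increasing and $\phi(x)/x$ strictly decreasing. Jensen's inequality gives $h^*_k=0$ for $k\ge1$. If $c^*=0$, then $h_0^*=\ee\phi/\mu$ and $\partial_cJ=1-\mu\ee(\phi/u_0)/\ee\phi<0$. If $h^*_0=0$, then $c^*=\ee\phi$ and $\partial_{h_0}J=\mu-\ee(u_0\phi)/\ee\phi<0$. Both contradict optimality, so $c^*>0$ and $h^*_0>0$.
\end{example}

\section{A maximum principle}\label{sec:max}

Let $n_k=N+1-k$, the number of times at which $h_k$ affects the output. For $v\in\rr^{N+1}$ put $V_i=\sum_{k\le i}v_k$ and
\[
\|v\|_*=\max_k\ \max\Big\{\sqrt{n_k}\,|v_k|,\ \frac1{\sqrt{n_k}}\Big|\sum_{i\ge k}V_i\Big|\Big\}.
\]
The first step of the next proof is a concave majorant argument of the kind used in isotonic regression. The last step resembles Stampacchia's truncation method for elliptic equations.

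\begin{lemma}\label{lemma:max}
Let $g\ge1/D$ and $[g]\le D$, and let $H_{kl}=\sum_{i=k\vee l}^N\ee g(u^i)u_ku_l$. If
\begin{equation}\label{eq:sign}
v_k(Hv)_k\le\sqrt{n_k}\,|v_k|\quad\text{for all }k,
\end{equation}
then $\|v\|_*\le C$, where $C$ depends only on $D$ and the input law.
\end{lemma}

\begin{proof}
Let $g_i=\ee g(u^i)$, and let $H^0$ be the matrix obtained on replacing $g(u^i)$ by $g_i$. Then
\[
(H^0v)_k=\mu^2\theta_k+\sigma^2\nu_kv_k,\qquad \theta_k=\sum_{i\ge k}g_iV_i,\qquad \nu_k=\sum_{i\ge k}g_i\in[n_k/D,Dn_k].
\]

\emph{Step 1: the lemma holds for $H^0$.} Suppose that $\kappa=\max_k\theta_k/\sqrt{\nu_k}$ is positive and attained at $k$. The polygon through the origin and the points $(\nu_i,\theta_i)$ lies below the strictly concave curve $\kappa\sqrt\nu$ and touches it at $\nu_k$. Its slopes to the left and to the right of $\nu_k$ are $V_k$ and $V_{k-1}$. Therefore
\[
V_k>\frac{\kappa}{2\sqrt{\nu_k}}>V_{k-1},
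\]
also for $k=0$ with $V_{-1}=0$. Thus $v_k>0$, and the hypothesis gives $\mu^2\theta_k\le\sqrt{n_k}$, so $\kappa\le C$. Applying this to $-v$ as well, we get $|\theta_k|\le C\sqrt{n_k}$ for all $k$. The hypothesis now yields $|v_k|\le C/\sqrt{n_k}$. Finally $\sum_{i\ge k}V_i=\sum_{i\ge k}(\theta_i-\theta_{i+1})/g_i$ is $O(\sqrt{n_k})$ by partial summation, because $1/g_i$ has bounded variation by \eqref{eq:diff}.

\emph{Step 2: two inequalities.} We claim that for all $v,v'$
\begin{equation}\label{eq:two}
\|v\|_*^2\le C\,v^\top Hv,\qquad |v'^\top(H-H^0)v|\le C\|v'\|_*\|v\|_* .
\end{equation}
The first follows from $Dv^\top Hv\ge\mu^2\sum V_i^2+\sigma^2\sum n_kv_k^2$ and the Cauchy--Schwarz inequality. For the second put $a_{ik}=\ee\xi_kg(u^i)$. The bilinear form equals
\[
\mu\sum_k\sum_{i\ge k}a_{ik}(v'_kV_i+v_kV'_i)+\sum_{k,l}v'_kv_l\sum_{i\ge k\vee l}\mathrm{Cov}(\xi_k\xi_l,g(u^i)).
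\]
By partial summation and \eqref{eq:diff}, $|\sum_{i\ge k}a_{ik}V_i|\le b\sqrt{n_k}\,\|v\|_*\sum_{i\ge k}d_{ki}$. The last inner sum is at most $b^2d_{kl}\sqrt{n_kn_l}$ in absolute value. Summation over $k$ and $l$ proves the claim.

\emph{Step 3: transfer to $H$.} Let $v$ satisfy \eqref{eq:sign}. Among the vectors $z$ for which each $z_k$ is a nonnegative multiple of $v_k$, choose the minimizer of
\[
\tfrac12(v-z)^\top H^0(v-z)+\sum_k\sqrt{n_k}\,|z_k|,
\]
and put $y=v-z$. Optimality gives $\mathrm{sign}(v_k)(H^0y)_k\le\sqrt{n_k}$, with equality if $z_k\ne0$. If $z_k=0$, then $y_k=v_k$. In both cases $y_k(H^0y)_k\le\sqrt{n_k}|y_k|$, so $\|y\|_*\le C$ by Step~1. Moreover \eqref{eq:sign} gives $z^\top Hv\le\sum\sqrt{n_k}|z_k|=z^\top H^0y$. Hence
\[
z^\top Hz\le z^\top(H^0-H)y .
\]
By \eqref{eq:two} we obtain $\|z\|_*^2\le C\|z\|_*$, and the result follows.
\end{proof}

\section{Statistics for arbitrary order}\label{sec:stats}

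Put $t_k=\sqrt{\log N/(mn_k)}$, $D_k=G_k-\bar G_k$ and $r_i(h)=\frac1m\sum_jY_{ij}/(h\cdot X_{ij})-1$.

\begin{lemma}\label{lemma:dev}
Given $\eta>0$ and $R$, there is $C$ such that, with probability at least $1-\eta$, for all $k$ and all $h,h'\in\ck_R$,
\begin{gather*}
|D_k(h)|\le Cn_kt_k,\qquad |D_k(h)-D_k(h')|\le Cn_kt_k\|h-h'\|_1,\\
\Big|\sum_{i<k}(r_i(h)-\ee r_i(h))\Big|\le C\sqrt{k\log N/m}.
\end{gather*}
\end{lemma}

\begin{proof}
With probability at least $1-\eta/2$, every initial or final segment $I$ of $\{0,\dots,N\}$ satisfies
\begin{equation}\label{eq:noise}
\sum_{i\in I,\,j}\delta_{ij}^2\le Cm|I|,\qquad\Big|\sum_{i\in I,\,j}(\delta_{ij}-1)\Big|\le C\sqrt{m|I|\log N}.
\end{equation}
The first bound is the maximal inequality for averages. The second is Kolmogorov's inequality, summed over $O(\log N)$ dyadic lengths. We condition on such a noise array.

Let $\sup|\phi|+\sum_kd_k(\phi)\le A$ and $T=\sum_{i\in I,j}\delta_{ij}\phi(X_{ij})$. Altering $U_{lj}$ changes $T$ by at most $\sum_{i\in I,\,i\ge l}\delta_{ij}d_{i-l}$. By Young's inequality the squares of these bounds sum to at most $CA^2m|I|$. By partial summation, \eqref{eq:diff} and \eqref{eq:noise}, the conditional mean of $T$ is within $CA\sqrt{m|I|\log N}$ of the unconditional mean $\ee T$. The bounded differences inequality \cite{mcdiarmid} thus gives
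\begin{equation}\label{eq:T}
|T-\ee T|\le CA\sqrt{m|I|}\,(x+\sqrt{\log N})
\end{equation}
with conditional probability at least $1-2e^{-x^2}$.

To obtain uniformity in $h$, write
\[
1-\frac{h\cdot x}{bR}=\sum_{l=-1}^Np_l\chi_l(x),
\]
where $\chi_{-1}=1$, $\chi_0=(b-x_0)/(b-a)$ and $\chi_l=1-x_l/b$ for $l\ge1$. These functions take values in $[0,1]$. The weights are $p_{-1}=1-\|h\|_1/R$, $p_0=(1-a/b)h_0/R$ and $p_l=h_l/R$. They are nonnegative, with sum at most $\bar p=1-a/(bR^2)<1$. Consequently
\[
\frac1{h\cdot x}=\frac1{bR}\sum_{r\ge0}\ \sum_{l_1,\dots,l_r}p_{l_1}\cdots p_{l_r}\,\chi_{l_1}(x)\cdots\chi_{l_r}(x).
\]
Apply \eqref{eq:T} to the functions $f\chi_{l_1}\cdots\chi_{l_r}$ and $x_kf\chi_{l_1}\cdots\chi_{l_r}$, with $A=C(r+1)$ and deviation parameter $C\sqrt{(r+1)\log N}$. A union bound covers all $r$, all indices and all $I$. The sums of the $U_{i-k,j}$ alone are handled in the same way. Since $\sum\bar p^{\,r}(r+1)^{3/2}<\infty$, the first and third bounds follow. For the second, observe that passing from $h$ to $h'$ changes the weights of degree $r$ by at most $2r\bar p^{\,r-1}\|h-h'\|_1$ in total.
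\end{proof}

\begin{proposition}\label{prop:stable}
Given $\eta>0$ and $R$, there is $C$ such that the following holds with probability at least $1-\eta$. Let $q\le N$, $A\ge0$ and $h^\circ\in\ch_q\cap\ck_R$ satisfy
\[
\bar G_k(h^\circ)\le A\sqrt{n_k}\ \text{ for }k\le q,\qquad \bar G_k(h^\circ)\ge-A\sqrt{n_k}\ \text{ if }h^\circ_k>0 .
\]
If $A':=C(A+\sqrt{\log N/m})<\sqrt N/(2R)$, then $\hat h\in\ck_C$ and $\|\hat h-h^\circ\|_*\le A'$.
\end{proposition}

\begin{proof}
Let $\tilde h$ minimize $F$ over $\ch_q$ under the extra constraint $h_0\ge1/(2R)$, and let $k$ be its last positive coordinate. Either $\|\tilde h\|_1=1/(2R)$, or $G_k(\tilde h)=0$. In the latter case $\tilde h\cdot X_{ij}\ge a\|\tilde h\|_1$ for $i\ge k$, so that
\[
amn_k\le\frac{bB}{a\|\tilde h\|_1}\sum_{i\ge k,\,j}\delta_{ij}.
\]
On the event \eqref{eq:noise} we thus have $\tilde h\in\ck_{R'}$ for a constant $R'$. We use Lemma~\ref{lemma:dev} with $R'$.

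Put $v=\tilde h-h^\circ$. Each coordinate of $\tilde h$ may be moved towards that of $h^\circ$, so $v_kG_k(\tilde h)\ge0$. By hypothesis $v_k\bar G_k(h^\circ)\le A\sqrt{n_k}|v_k|$. We also have the exact identity
\[
\bar G(h^\circ)-\bar G(\tilde h)=Hv,\qquad\text{with }\ g(x)=\frac{f(x)}{(h^\circ\cdot x)(\tilde h\cdot x)} .
\]
It follows that $v_k(Hv)_k\le(A\sqrt{n_k}+|D_k(\tilde h)|)|v_k|$. Lemmas~\ref{lemma:dev} and~\ref{lemma:max} give $\|v\|_*\le A'$. In particular $|v_0|<1/(2R)$. The extra constraint is therefore inactive, and $\tilde h=\hat h$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Given $\eta>0$ and $R$, there is $C$, depending only on $\eta,R,B$ and the input and noise laws, with the following property. If $mN\ge C$, then with probability at least $1-\eta$, for every order $q\le N$ for which $\bar h_0\ge1/R$ and for every $k\le N$,
\[
|\hat h_k-\bar h_k|\le C\sqrt{\frac{\log N}{m(N+1-k)}},\qquad
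\sum_{l\le k}|\hat h_l-\bar h_l|\le C\Big(t_k+\sum_l\bar h_l\wedge t_k\Big).
\]
\end{theorem}

\begin{proof}
The Kuhn--Tucker equation at the last positive coordinate gives $\|\bar h\|_1\le B/a$. Enlarge $R$ if necessary and apply Proposition~\ref{prop:stable} with $h^\circ=\bar h$ and $A=0$. For $v=\hat h-\bar h$ this gives $\|v\|_*\le C\sqrt{\log N/m}$, which contains the first bound. Since $\sum_{i\ge k}V_i=\sum_l(n_k\wedge n_l)v_l$, we also get
\[
n_k\sum_{l\le k}|v_l|\le Cn_kt_k+2\sum_l(n_k\wedge n_l)v_l^- .
\]
Now use $v_l^-\le\bar h_l\wedge Ct_l$ and $(n_k\wedge n_l)t_l\le n_kt_k$.
\end{proof}

The next theorem identifies the limit. It also shows that Condition~\ref{cond:feed} supplies the lower bound on $\bar h_0$ for all large orders.

\begin{theorem}\label{thm:limit}
Assume Condition~\ref{cond:feed}, and let $q\to\infty$ with $N\ge q$ and $m\ge1$ arbitrary. Then $\bar h_k\to h^*_k$ for every $k$ and, in probability,
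\[
\hat h_k\to h^*_k,\qquad \frac{\bar F(\hat h)}N\to J^*,\qquad\sum_{k\le N/2}|\hat h_k-h^*_k|\to\frac{c^*}\mu .
\]
\end{theorem}

\begin{proof}
Truncate $h^*$ and add a mass $c^*/\mu$, spread evenly over many lags. By the law of large numbers the resulting $J(0,h)$ is arbitrarily close to $J^*$. Hence $\limsup\bar F(\bar h)/N\le J^*$. For $y=\bar h\cdot u^i$, which is bounded, strong convexity gives
\[
\ii(f(u^i)\|y)\ge\ii(f(u^i)\|\lambda)+\Big(1-\frac{f(u^i)}\lambda\Big)(y-\lambda)+\frac{(y-\lambda)^2}C .
\]
Replacing $f(u^i)$ by $f(u)$ on the right costs $O(\sum_{l>i}d_l(f))$. After this replacement the linear term has nonnegative mean, by optimality of $\lambda$. So $\bar F(\bar h)/N\to J^*$ and $\frac1N\sum_i\ee(\bar h\cdot u^i-\lambda)^2\to0$.

Splitting these mean squares into variance and squared mean shows that $\bar h_k\to h^*_k$, and that $\mu\sum_{k\le i}\bar h_k$ tends to $\ee\lambda$ in mean square over $i$. Proposition~\ref{prop:stable} now gives $\|\hat h-\bar h\|_*=O_\pp(\sqrt{\log N})$. Thus $\hat h_k\to h^*_k$, and the averages of $\mu\sum_{k\le i}\hat h_k$ over $i\le N/2$ and over $i\ge N/2$ both tend to $\ee\lambda$. By monotonicity $\sum_{k\le N/2}\hat h_k\to\|h^*\|_1+c^*/\mu$. Dominated convergence gives $\sum_k(h^*_k-\hat h_k)_+\to0$, and the last assertion follows. Finally, $F(\hat h)\le F(\bar h)$ and Lemma~\ref{lemma:dev} imply $\bar F(\hat h)-\bar F(\bar h)=O_\pp(\sqrt{N\log N})$.
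\end{proof}

\section{Interior and boundary solutions}\label{sec:boundary}

We now follow the escaping mass. With $\delta$ a noise variable independent of $u$, put
\[
w=\ee\frac{f(u)}{\lambda^2},\qquad\tau^2=\ee\Big(\frac{\delta f(u)}\lambda-1\Big)^2,\qquad s=\frac{\sigma\tau}{\sqrt m},\qquad\Lambda=\frac{\sigma w\sqrt m}{\mu\tau}.
\]

\begin{assumption}\label{ass:two}
Throughout this section $m$ is fixed, $q\to\infty$ and $q\le N$. Condition~\ref{cond:feed} holds, $c^*>0$ and $\tau>0$. The noise has moments of all orders, and $d_k(f)\le C\varrho^k$ for some $\varrho<1$.
\end{assumption}

The uniform inputs and lognormal noise used in the experiments of \cite{fs2019} are admissible. Optimality of $\lambda$ means that $\ee f/\lambda=1$ and that $\gamma_k:=-\ee\xi_kf/\lambda\ge0$, with $\gamma_k=0$ if $h^*_k>0$. If $f',\lambda'$ denote $f,\lambda$ with $u_k$ replaced by $\mu$, then $\gamma_k=h^*_k\,\ee\xi_k^2f'/(\lambda\lambda')+O(d_k(f))$. Hence $h_k^*+\gamma_k\le Cd_k(f)$. Define
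\[
\Psi(c)=J(c,h^*)-J^*,\qquad\psi(c)=-\Psi'(c)=\ee\frac{f(u)}{c+h^*\cdot u}-1 .
\]
On $[0,c^*]$ the functions $\psi$ and $\Psi$ are comparable to $c^*-c$ and $(c^*-c)^2$.

We use the following conventions. For random quantities, $O$ and $o$ are meant in probability and uniformly in the indices. We write $A\prec A'$ if $A=O(N^\beta A')$ for every $\beta>0$. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$. With $L=\lceil\log^2N\rceil$, the dependence of $f$ and $\lambda$ on lags beyond $L$ is negligible. The index $j$ is suppressed: sums of data over $i$ are averaged over $j$, and estimates are applied to each $j$ separately. Put $\tu_i=U_i-\mu$ for $i\ge0$ and $\tu_i=0$ for $i<0$.

Let $T$ be a function of independent variables, and let $T^{(l)}$ result from resampling the $l$-th one. Burkholder's inequality for the Doob martingale gives, as in \cite{wu},
\begin{equation}\label{eq:burk}
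\|T-\ee T\|_{L^p}^2\le C_p\sum_l\|T-T^{(l)}\|_{L^p}^2,\qquad p\ge2 .
\end{equation}
In particular, if $[\phi]\le C$, the centered sum of the $\delta_i\phi(X_i)$ over any set $I$ of times has $L^p$ norm $O(\sqrt{|I|})$.

\subsection{The structure of the estimator}

From now on $v=\hat h-h^*$, restricted to the lags $0,\dots,N$. We shall repeatedly use the expansion
\begin{equation}\label{eq:expand}
\ee\frac{\chi f(u^i)}{\hat h\cdot u^i}=\ee\frac{\chi f(u)}{\mu V_i+h^*\cdot u}+O\big(\varrho^i+\max_{l\le i}|v_l|\big),\qquad\chi\in\{1,u_0,u_1,\dots\}.
\end{equation}
To prove it, write $\hat h\cdot u^i=\mu V_i+h^*\cdot u^i+\sum_{l\le i}v_l\xi_l$ and expand in the last sum. The linear term is bounded by \eqref{eq:diff}, and the remainder by $C\sum_{l\le i}v_l^2$. The expansion is valid for any element of $\ck_R$ in place of $\hat h$, provided that $\sum_lv_l^-$ is small. For $\hat h$ this proviso follows from Theorem~\ref{thm:limit}.

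\begin{lemma}\label{lemma:apriori}
Let $\ell=q\wedge\lfloor\sqrt N\rfloor$ and $\alpha=1/\ell+\sqrt{\log N/N}$. Then $\|v\|_1=O(1)$, $v_k=O(\alpha\sqrt{N/n_k})$ and, for $i\ge L$,
\[
(\mu V_i-c^*)_+=O(\alpha\sqrt{N/n_i}),\qquad(c^*-\mu V_i)_+=O(\alpha N/i).
\]
\end{lemma}

\begin{proof}
Let $h^\circ$ be $h^*$ truncated at $q$, plus a mass $c^*/\mu$ spread evenly over the lags in $(\ell/2,\ell]$. Applying \eqref{eq:expand} to $h^\circ$ for $i\ge\ell$, we get
\[
\bar G_k(h^\circ)=-n_k\gamma_k+O(n_k/\ell+\ell\,1_{k\le\ell}).
\]
If $h^\circ_k>0$, then $\gamma_k=O(1/\ell)$. Proposition~\ref{prop:stable} applies with $A=C\sqrt N/\ell$ and gives $\|\hat h-h^\circ\|_*=O(\alpha\sqrt N)$. This proves the bounds on $v$. It also shows that the nondecreasing sequence $\mu\sum_{k\le i}\hat h_k-\ee\lambda$ has sum $O(\alpha\sqrt{Nn_k})$ over $i\ge k$. Each of its terms lies between the average of the terms up to it and the average of the terms from it on. For $i\ge L$ the sequence differs negligibly from $\mu V_i-c^*$.
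\end{proof}

In the rest of this subsection we assume $q\ge\sqrt{N/\log N}/C$. Fix $\eps\in(0,1/5]$ and let $q'=q\wedge\lfloor N^{1-\eps}\rfloor$. Lemma~\ref{lemma:apriori} gives
\begin{equation}\label{eq:apriori}
v_k\prec n_k^{-1/2},\qquad\mu V_i-c^*\prec\frac{\sqrt N}{i+1}+n_i^{-1/2}.
\end{equation}
Up to negligible terms, $V_i$ is nondecreasing for $i\ge L$ and constant for $i\ge q$. Therefore, for $i\ge q'$,
\begin{equation}\label{eq:far}
|\mu V_i-c^*|+\sum_{q'<l\le i}|v_l|\prec N^{\eps-1/2}+n_i^{-1/2},\qquad\sum_{l>q'}|v_l|\sqrt{n_l}\prec N^\eps,
\end{equation}
the second bound by summing the first against $n_i^{-1/2}$. Let $\lambda_i=c^*+h^*\cdot X_i$, and define for $k\le q'$
\begin{gather*}
z_k=\frac1{s\sqrt N}\sum_i\tu_{i-k}\Big(\frac{Y_i}{\lambda_i}-1\Big),\qquad c_k=c^*\wedge\mu\sum_{L<l\le k}\hat h_l,\\
y_k=\frac\mu{s\sqrt N}\Big(\sum_{i=0}^Nr_i(\hat h)-\sum_{i<k}\psi(c_i)\Big).
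\end{gather*}
By Lemma~\ref{lemma:apriori}, $c_k-\mu V_k\prec N^{-1/2}$. The sequence $y_k$ is nonincreasing and convex.

\begin{proposition}\label{prop:repr}
There are $e_k$ with $\sum_ke_k^2\prec\sqrt{q'}$ such that
\begin{equation}\label{eq:repr}
\hat h_k=\frac{(z_k+y_k+e_k+o(1))_+}{\mu\Lambda\sqrt N},\qquad L<k\le q'.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Xi$ be the matrix with entries $\tu_{i-k}$, for $0\le i\le N$ and $L<k\le q'$. Let $W$ be diagonal with entries $W_i=Y_i/\lambda_i^2$. We first show that
\begin{equation}\label{eq:op}
\|\Xi\|\prec\sqrt N,\qquad\|\Xi^\top W\Xi-\sigma^2wN\,\mathrm{Id}\|\prec\sqrt{Nq'} .
\end{equation}
The norm of a Toeplitz matrix formed from $n$ of the $\tu_i$ is at most the supremum of the associated trigonometric polynomial. By Hoeffding's inequality on a grid, this is at most $N^\beta\sqrt n$ outside an event of negligible probability, for any $\beta>0$. The first bound follows.

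For the second, truncate the memory of $W_i$ at $L$. The mean of $\Xi^\top W\Xi$ is then diagonal, with entries $\sigma^2wN+O(q')$. Cut the time axis into blocks of length $q'$. The contributions of the even blocks are independent, and so are those of the odd blocks. Outside an event of negligible probability each has norm at most $N^{3\beta}q'$, and we truncate it there. For $n$ independent centered symmetric $d\times d$ matrices of norm at most $A$, the matrix Hoeffding inequality \cite[Theorem~1.3]{tropp} bounds the probability that the sum has norm above $x$ by $2d\exp(-x^2/(8nA^2))$. With $n=O(N/q')$ this proves \eqref{eq:op}.

Let $\Gamma_i=\sum_{l>L}v_l\tu_{i-l}$. Expanding the reciprocal gives
\[
r_i(\hat h)=\frac{Y_i}{\lambda_i}-1-W_i\Gamma_i+\rho_i,\qquad
\rho_i=\delta_i\,O\Big(|\mu V_i-c^*|+\sum_{l\le L}|v_l|+\Gamma_i^2\Big).
\]
Let $v'$ be the restriction of $v$ to $(L,q']$. Then $\|v'\|_2^2\le\|v'\|_1\|v'\|_\infty\prec N^{-1/2}$. From \eqref{eq:apriori}, \eqref{eq:far} and \eqref{eq:op} we obtain $\|\rho\|_1\prec\sqrt N$ and $\|\rho\|_\infty\prec1$. The diagonal entries of $\Xi\Xi^\top$ are $O(q')$. Its other entries are centered, and hence $\prec\sqrt{q'}$ by \eqref{eq:burk}. Thus
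\[
\|\Xi^\top\rho\|_2^2\prec q'\|\rho\|_2^2+\sqrt{q'}\,\|\rho\|_1^2\prec N\sqrt{q'} .
\]
By \eqref{eq:op} the same bound holds for $\|(\Xi^\top W\Xi-\sigma^2wN\,\mathrm{Id})v'\|_2^2$. For $L<k\le q'<l$, the sum $\sum_i\tu_{i-k}W_i\tu_{i-l}$ has negligible mean and is $\prec\sqrt{n_l}$. By \eqref{eq:far}, the lags beyond $q'$ therefore contribute $o(\sqrt N)$ to each coordinate of $\Xi^\top W\Gamma$.

Finally, Lemma~\ref{lemma:dev} and \eqref{eq:expand} give
\[
\mu\sum_{i\ge k}r_i(\hat h)-s\sqrt N\,y_k\prec\sqrt{q'}+q'N^{-1/2}.
\]
Split $U_{i-k}=\mu+\tu_{i-k}$ in the definition of $G_k$ and collect these estimates. The result is
\[
G_k(\hat h)=s\sqrt N\,(z_k+y_k+e_k+o(1))-\sigma^2wN\hat h_k .
\]
Since $\sigma^2w/s=\mu\Lambda$, the Kuhn--Tucker conditions give \eqref{eq:repr}.
\end{proof}

Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lemma:gauss}
For $L<k\le q'$ the $z_k$ are bounded in every $L^p$. There is $\beta>0$ such that, for $|x|\le C\sqrt{\log N}$, one has $\pp(z_k>x)=(1+O(N^{-\beta}))\Phi(-x)$. For $I\subset(L,q']$ and $E=|I|\Phi(-x)$,
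\[
\ee\big(\#\{k\in I:z_k>x\}/E-1\big)^2=O(N^{-\beta}+L/E).
\]
The same holds for $-z_k$.
\end{lemma}

\begin{proof}
Let $r_i$ be $Y_i/\lambda_i-1$ with its memory truncated at $L$. Up to a negligible error, $s\sqrt Nz_k=\sum_t\tu_tr_{t+k}$. Here $r_{t+k}$ involves only inputs later than $t$. Hence the terms are centered, and terms with different $t$ are uncorrelated, also for different lags. The moment bound follows from \eqref{eq:burk}.

Let $|k-l|>L$. Then $r_{t+k}$ and $r_{t+l}$ are independent, with negligible means. Divide the range of $t$ into blocks of length $N^{1-\eps/2}$, separated by gaps of length $q'$. The contributions of the blocks to $(z_k,z_l)$ are independent, and their covariance matrices sum to $\mathrm{Id}+O(N^{-\eps/2})$. Each block, and the union of the gaps, contributes $O(N^{-\eps/4})$ in every $L^p$. We may thus truncate the block contributions at $N^{-\eps/5}$ and recenter them, at negligible cost.

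We now use Zaitsev's theorem \cite{zaitsev}, in the form \cite[(1.1)]{bm}. A sum of independent centered vectors in $\rr^2$, each of norm at most $A$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds $x$ with probability at most $Ce^{-x/(CA)}$. It follows that, outside an event of negligible probability, $(z_k,z_l)$ is within $N^{-\eps/6}$ of a standard normal pair. This gives the one- and two-dimensional tail probabilities with relative error $O(N^{-\beta})$. The pairs with $|k-l|\le L$ contribute $O(LE)$ to the second moment of the count.
\end{proof}

We record one consequence. Let $N^{1/3}\le k\le q'$ be deterministic and such that $k\ge N^{\eps/4}\sqrt{q'}$. With probability tending to one, a third of the lags $l\in(k/2,k]$ have $z_l>0$ and $|e_l|\le1$. Their total mass is at most $2c^*/\mu$. Hence \eqref{eq:repr} and monotonicity give
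\begin{equation}\label{eq:yupper}
y_k\le C(1+\sqrt N/k).
\end{equation}

\subsection{Asymptotics for $q$ near $\sqrt{N/\log N}$}

The solution is interior if $\hat h_k>0$ for all $k\le q$. The hypothesis of the next theorem holds in Example~\ref{ex:sat}, and for every linear system with a positive background that satisfies Assumption~\ref{ass:two}.

\begin{theorem}\label{thm:threshold}
Suppose that $h^*_k>0$ at every lag on which $f$ depends, and let
\[
q^*=\frac{c^*\sigma w}{\mu\tau}\sqrt{\frac{mN}{\log N}} .
\]
The probability that $\hat h$ is interior tends to one if $\limsup q/q^*<1$, and tends to zero if $\liminf q/q^*>1$.
\end{theorem}

\begin{proof}
Passing to subsequences, assume that $q/q^*\to\kappa\in[0,\infty]$, with $\kappa\ne1$.

Let first $\kappa=\infty$. By \eqref{eq:yupper}, $y_k\le o(\sqrt{\log N})$ on $(q'/2,q']$. By Lemma~\ref{lemma:gauss}, at least $q'N^{-1/100}$ of these lags have $z_k<-\frac1{10}\sqrt{\log N}$. This exceeds the number of lags with $|e_k|>1$, so \eqref{eq:repr} produces a zero coefficient.

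Let now $\kappa<\infty$. Lemma~\ref{lemma:apriori} shows that $v_k=O(1/q)$, and that $\Delta=\hat h\cdot u-\lambda$ has $\ee\Delta=O(1/q)$ and $\ee\Delta^2=O(1/q)$. With $g=f/\lambda^2$ we have
\[
\frac f{\hat h\cdot u}=\frac f\lambda-g\Delta+\frac{g\Delta^2}{\hat h\cdot u}.
\]
Put $b_k=h^*_k+\sum_ld_{kl}(g)$. This sequence is summable, and it vanishes at the lags on which $f$ does not depend. All $\gamma_k$ vanish by hypothesis. Multiply the identity by $\xi_k$ and take expectations. For the linear term use \eqref{eq:diff}. For the quadratic term subtract its value at $u_k=\mu$. We obtain
\[
\ee\frac{\xi_kf}{\hat h\cdot u}=-\sigma^2wv_k+O(b_k/q)+o(1/q).
\]
For $k\le q$ one has $\bar G_k(\hat h)=N\ee u_k(f/(\hat h\cdot u)-1)+O(q)$, and $q=o(N/q)$. The Kuhn--Tucker conditions thus give, for some $\vartheta$ not depending on $k$,
\begin{equation}\label{eq:pre}
\hat h_k=\Big(h^*_k+\vartheta+\frac{D_k(\hat h)}{\sigma^2wN}+O(b_k/q)+o(1/q)\Big)_+ .
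\end{equation}
If $\kappa=0$, then $D_k(\hat h)=o(N/q)$ by Lemma~\ref{lemma:dev}. If $\kappa>0$, we claim that
\begin{equation}\label{eq:Dk}
D_k(\hat h)=s\sqrt N\,z_k1_{k>L}+o(\sqrt{N\log N}),\qquad k\le q .
\end{equation}

Let $h^\flat$ be $h^*$ plus a mass $c^*/\mu$ spread evenly over $0,\dots,q$. Since $q=o(\sqrt N)$, we have $y_k=y_0+o(1)$ and $\sum_{L<k\le q}(|z_k|+|e_k|)=o(\sqrt N)$. By \eqref{eq:repr}, $\hat h$ is constant on $(L,q]$ up to $o(1)$ in $\ell^1$. Its mass there tends to $c^*/\mu$, so $\|\hat h-h^\flat\|_1=o(1)$. By the Lipschitz bound of Lemma~\ref{lemma:dev} it suffices to prove \eqref{eq:Dk} for $D_k(h^\flat)$.

For $k\le L$, inequality \eqref{eq:burk} with $p=8$ gives the bound $O(L^{1/8}\sqrt N)$, which is enough. Let $k>L$. The centered sums of $r_i(h^\flat)$ over $i\ge k$ are uniformly $O(\sqrt N+q)$, and the times $i<q$ contribute $O(q)$ to all sums involved. It remains to bound the centered version of
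\[
T_k=\sum_{i\ge q}\tu_{i-k}Y_i\Big(\frac1{\lambda_i+\Delta_i}-\frac1{\lambda_i}\Big),\qquad\Delta_i=\frac{c^*}{\mu(q+1)}\sum_{l\le q}\tu_{i-l}.
\]
Here $\|\Delta_i\|_{L^p}=O(q^{-1/2})$. Resample one variable. Its effect through $\tu_{i-k}$, $Y_i$ and $\lambda_i$ carries a factor $\Delta_i$ with summable weights, and is therefore $O(q^{-1/2})$ in $L^p$. The effect of $U_t$ through the $\Delta_i$ is $O(1/q)$ times
\[
\sum_{t\le i\le t+q,\ q\le i\le N}\frac{\tu_{i-k}Y_i}{(h^\flat\cdot X_i)^2},
\]
plus a remainder that is $O(1/q)$ in $L^p$. This sum has mean $O(1)$ by \eqref{eq:diff} and fluctuations $O(\sqrt q)$ by \eqref{eq:burk}. Another application of \eqref{eq:burk} gives $T_k-\ee T_k\prec\sqrt{N/q}$, which proves \eqref{eq:Dk}.

Sum \eqref{eq:pre} over $k\le q$. The last three terms contribute $o(1)$, and $\|\hat h\|_1\to\|h^*\|_1+c^*/\mu$. Hence $q\vartheta\to c^*/\mu$, and
\begin{equation}\label{eq:final}
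\frac{\mu q}{c^*}\hat h_k=\Big(\frac{\mu q}{c^*}h^*_k+1+\kappa\frac{z_k1_{k>L}}{\sqrt{\log N}}+O(b_k)+o(1)\Big)_+ ,
\end{equation}
where the term with $z_k$ is absent if $\kappa=0$. For $\kappa>0$ we have $2\log q\sim\log N$, so Lemma~\ref{lemma:gauss} gives $\min_{L<k\le q}z_k/\sqrt{\log N}\to-1$. If $\kappa>1$, some coefficient vanishes. If $\kappa<1$, the right side is positive at all lags where $b_k$ is small or zero. The finitely many other lags have $h^*_k>0$, and Theorem~\ref{thm:limit} applies to them.
\end{proof}

\begin{remark}
Formula \eqref{eq:final} also shows that the factor $\sqrt{\log N}$ in Theorem~\ref{thm:uniform} cannot be removed.
\end{remark}

\subsection{Asymptotics for $q$ of order $\sqrt N$ and larger}

For a standard normal $Z$ let $M_r(y)=\ee(Z+y)_+^r$, $r=1,2$. Both are increasing bijections from $\rr$ to $(0,\infty)$, and $M_2'=2M_1$. Put $\nu=\tau^2/(2mw)$. For $\omega\ge0$ and $0\le c<c^*$ define $y_\omega(c)$ by
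\[
M_2(y_\omega(c))=\Psi(c)/\nu+\omega .
\]

\begin{theorem}\label{thm:scaling}
Let $q/\sqrt N\to\zeta\in(0,\infty]$. If $\zeta<\infty$, there is a unique $\omega>0$ with
\begin{equation}\label{eq:length}
\zeta=\Lambda\int_0^{c^*}\frac{dc}{M_1(y_\omega(c))}.
\end{equation}
If $\zeta=\infty$, put $\omega=0$. Then, in probability,
\begin{align}
\frac{\bar F(\hat h)-NJ^*}{\sqrt N}&\to\Lambda\int_0^{c^*}\frac{2\Psi(c)+\nu\omega}{M_1(y_\omega(c))}\,dc,\label{eq:risk}\\
\frac{\#\{k\le N^{1-\eps}:\hat h_k>0\}}{\sqrt N}&\to\Lambda\int_0^{c^*}\frac{\Phi(y_\omega(c))}{M_1(y_\omega(c))}\,dc,\label{eq:count}
\end{align}
for every $\eps\in(0,1/5]$. Both limits are finite and positive, also for $\zeta=\infty$.
\end{theorem}

\begin{proof}
The steps of $y_k$ are $O(N^{-1/2})$. So \eqref{eq:yupper}, with $k$ of order $\sqrt N$, gives $y_0\le C$ with probability tending to one.

\emph{Step 1: lags much larger than $\sqrt N$.} Let $\zeta=\infty$ and put $a(x)=\sqrt{(2+\eps/2)\log x}$. We claim that for some constant $A_0$, with probability tending to one,
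\begin{equation}\label{eq:ytail}
y_k\le-a(x)\quad\text{for }k=\lfloor x\sqrt N\rfloor\le q'\text{ and all powers of two }x\ge A_0 .
\end{equation}
Suppose that this fails at $x$. By convexity of $y$,
\[
x\,\psi(c_{\lfloor k/2\rfloor})\le C(y_0-y_k)\le C\sqrt{\log x}.
\]
Thus $c^*-c_{\lfloor k/2\rfloor}\le C\sqrt{\log x}/x$, and the mass of $\hat h$ on $(k/2,k]$ is at most $Cx^{-1/2}$. On the other hand Lemma~\ref{lemma:gauss} shows, simultaneously for the $O(\log N)$ values of $x$, that at least $\sqrt Nx^{-\eps/2}$ of these lags have $z_l>a(x)+3$. This number is at least $N^{1/2-\eps/4}$, whereas the number of lags with $|e_l|>1$ is $\prec N^{1/2-\eps/2}$. By \eqref{eq:repr} the mass is at least $x^{-\eps/2}/C$. For large $A_0$ this is a contradiction.

By \eqref{eq:ytail}, a positive coefficient at a lag $l\le q'$ in $(x\sqrt N,2x\sqrt N]$ requires $|e_l|>1$ or $z_l>a(x)-2$. Lemma~\ref{lemma:gauss} and H\"older's inequality give
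\[
\ee(1+z_l^2)1_{z_l>a(x)-2}\le Cx^{-1-\eps/8}.
\]
Let $A\ge A_0$ be a power of two, and let $S_A$ be the sum of $1+z_l^2+e_l^2$ over the lags in $(A\sqrt N,q']$ with $\hat h_l>0$. Summing over $x$ and using $z_l\prec1$, we find
\begin{equation}\label{eq:SA}
S_A/\sqrt N\le T_A+o(1),\qquad\text{where }\ee T_A\le CA^{-\eps/8}.
\end{equation}
Since $y_l\le0$ on this range, \eqref{eq:repr} shows that the number of positive coefficients there, as well as $\sqrt N\sum\hat h_l$ and $N\sum\hat h_l^2$, are at most $CS_A$.

Next, $\Psi(c)\le\psi(c)(c^*-c)$ on $[0,c^*]$, and $(c^*-c_{q'})\sum_{i\le q'}\psi(c_i)\prec N^\eps$ by \eqref{eq:apriori} and \eqref{eq:far}. With $k=\lfloor A\sqrt N\rfloor$, an interchange of summations yields
\begin{equation}\label{eq:Psitail}
\sum_{k\le i\le q'}\Psi(c_i)\le s\sqrt N\sum_{k<l\le q'}\hat h_l(y_k-y_l)+o(\sqrt N)\le CS_A+o(\sqrt N).
\end{equation}
In the last step we used $y_k\le0$, and $-y_l\le z_l+e_l+1$ when $\hat h_l>0$.

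\emph{Step 2: the differential equation.} Let $\zeta$ be arbitrary again. By Lemma~\ref{lemma:gauss}, the measure with mass $N^{-1/2}$ at each point $(k/\sqrt N,z_k)$ converges in probability to the product of Lebesgue measure on $(0,\zeta)$ and the standard normal law. The convergence holds on bounded ranges of the first coordinate, together with all moments. As $\sum e_k^2=o(\sqrt N)$, adding $e_k$ to $z_k$ affects neither the limit nor the moments up to order two.

The variables $y_0$ are also bounded below in probability. Otherwise, with probability bounded away from zero, \eqref{eq:repr} would leave vanishing mass on the lags in $(L,A\sqrt N]$. This contradicts $c_{q'}\to c^*$, by \eqref{eq:SA} if $\zeta=\infty$ and directly if $\zeta<\infty$. The interpolations of $x\mapsto y_{x\sqrt N}$ are uniformly Lipschitz, and hence tight. By \eqref{eq:repr} and the definition of $y_k$, every limit in law $(c,y)$ of the rescaled sequences satisfies
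\begin{equation}\label{eq:ode}
\Lambda c'=M_1(y),\qquad y'=-\frac\mu s\psi(c),\qquad c(0)=0,\quad c(\zeta)=c^* .
\end{equation}
For $\zeta=\infty$ the last condition follows from Step~1.

Since $2\Lambda\mu/s=1/\nu$, the quantity $M_2(y)-\Psi(c)/\nu$ is a constant $\omega$ along \eqref{eq:ode}. Thus $y=y_\omega(c)$ and $dx=\Lambda\,dc/M_1(y_\omega(c))$. If $\zeta<\infty$, then $\omega=M_2(y(\zeta))>0$ solves \eqref{eq:length}, whose right side is strictly decreasing in $\omega$. If $\zeta=\infty$, boundedness of $c$ and monotonicity of $y$ force $y(\infty)=-\infty$, so $\omega=0$. The limit is therefore unique and deterministic. Together with Step~1 this gives, in probability,
\begin{equation}\label{eq:limits}
\begin{aligned}
N^{-1/2}\,\#\{k\le q':\hat h_k>0\}&\to\int_0^\zeta\Phi(y)\,dx,\\
N^{-1/2}\sum_{L<k\le q'}\Big(\Psi(c_k)+\frac{\sigma^2wN}2\hat h_k^2\Big)&\to\int_0^\zeta\big(\Psi(c)+\nu M_2(y)\big)\,dx .
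\end{aligned}
\end{equation}
The change of variable from $x$ to $c$ turns these limits into those of \eqref{eq:count} and \eqref{eq:risk}. They are finite for $\omega=0$ as well. Indeed, as $c\to c^*$, the ratio $M_2/M_1$ is bounded and $\Phi/M_1=O(|y_0(c)|)=O(\sqrt{|\log(c^*-c)|})$.

\emph{Step 3: the divergence.} Expand the $i$-th term of $\bar F(\hat h)$ around $\mu V_i+h^*\cdot u$, as for \eqref{eq:expand} but to second order. Put $Q_i=\sum_{k\le i}v_k^2\prec n_i^{-1/2}$. By \eqref{eq:diff} and the exponential decay of the memory, the term equals
\[
J^*+\Psi(\mu V_i)+\sum_{k\le i}\gamma_kv_k+\frac{\sigma^2w}2Q_i
\]
up to an error $\prec\varrho^i+N^{-1}+n_i^{-1/2}|\mu V_i-c^*|+Q_i^{3/2}$. By \eqref{eq:apriori} the sum of the errors is $\prec N^{1/4}$.

If $\gamma_kv_k\ne0$, then $h_k^*=0$ and $\hat h_k>0$, so $G_k(\hat h)=0$. Lemma~\ref{lemma:dev}, \eqref{eq:expand} and \eqref{eq:apriori} give $G_k(\hat h)+n_k\gamma_k\prec\sqrt N$. Hence $n_k\gamma_kv_k\prec1$ for $k\le L$, and the terms with $k>L$ are negligible. We conclude that
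\[
\bar F(\hat h)-NJ^*=\sum_i\Psi(\mu V_i)+\frac{\sigma^2w}2\sum_kn_kv_k^2+o(\sqrt N).
\]
By \eqref{eq:apriori} and \eqref{eq:far}, the indices outside $(L,q']$ contribute $\prec N^{2\eps}$. On $(L,q']$ we have $n_k\sim N$ and $\mu V_k-c_k\prec N^{-1/2}$. Now \eqref{eq:limits} proves \eqref{eq:risk}.
\end{proof}

\begin{remark}
As $\zeta\to0$ the limit in \eqref{eq:risk} is asymptotic to $\sigma^2w(c^*)^2/(2\mu^2\zeta)$, while it is finite at $\zeta=\infty$. An order that is too low is therefore costly, whereas an order that is too high, even $q=N$, costs at most a constant factor in the excess divergence. If $q\le N^{1-\eps}$, then \eqref{eq:count} counts all positive coefficients. For larger $q$ we have bounded the mass at lags beyond $N^{1-\eps}$, in \eqref{eq:far}, but have not counted the coefficients there.
\end{remark}

\section{Conclusions}

For nonlinear nonnegative systems with fading memory and direct feedthrough, the minimum I-divergence moving average estimates the best approximation of its order, with coefficient errors bounded uniformly in the order. As the order grows, it reproduces the best affine approximation and imitates the offset by averaging many past inputs. For a positive offset, interior solutions are lost at $q^*=(c^*\sigma w/\mu\tau)\sqrt{mN/\log N}$. On the scale $\sqrt N$ the cost of the initial transient stops the averaging from spreading further. Equation \eqref{eq:ode} then determines the shape of the fitted response, the size of its support and the approximation error.

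\end{document}
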